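# Counting Confidence Failures in Finite-Armed Structured Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the UCB-C algorithm of Gupta, Joshi and Yağan for bandits whose mean rewards are known functions of a hidden parameter. Their main theorem bounds its expected regret by $(C-1)\,O(\log T)+O(1)$, where $C$ is the number of competitive arms. We give a short, self-contained proof of this theorem, including its explicit constants. The proof rests on one deterministic inequality: a non-competitive arm is pulled at most a constant number of times, plus the number of rounds in which a confidence interval fails. No tail bound on pull counts is needed. The argument also yields the same regret scaling for exploration parameters $\alpha>9/8$, in place of $\alpha>3$.

## 1 Introduction

In a structured bandit problem, rewards from one arm carry information about the others. Some sub-optimal arms, called *non-competitive*, can therefore be ruled out using samples of the optimal arm alone. Gupta, Joshi and Yağan [1] proposed the UCB-C algorithm and showed that it pulls these arms $O(1)$ times in expectation.

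The difficulty is that UCB-C rules out arms using the *most pulled* arm, which need not be optimal. The proof in [1] estimates the probability of this event at each round and sums over rounds. We show that this probability need not be estimated at all.

**Main Contributions.**

1) We prove the main theorem of [1] (Theorem 3 there and here) from two short lemmas. One is deterministic, and the other is a Chernoff bound that does not depend on the algorithm. Both are in Appendix A.

2) The same lemmas cover a wider range of $\alpha$. They also bound the pulls of a non-competitive arm logarithmically, rather than linearly, in the threshold $t_0$ of [1].

3) The statement in [1] defines $t_0$ through the gap of the arm in question, whereas its proof needs the smallest gap. Appendix A treats the latter reading. Appendix B shows that the regret bound also holds exactly as printed, although the printed per-arm bound can fail (Appendix C).

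## 2 Problem Formulation

### 2.1 System Model

There are $K\ge2$ arms, an arbitrary set $\Theta$, known functions $\mu_1,\dots,\mu_K:\Theta\to\mathbb R$, and an unknown $\theta^*\in\Theta$. In round $t$ the player pulls an arm $k_t$ and receives a fresh, independent sample from its reward distribution. A reward $R$ of arm $k$ has mean $\mu_k(\theta^*)$ and satisfies
$$\mathbb E\, e^{\lambda(R-\mu_k(\theta^*))}\le e^{\lambda^2\sigma^2/2}\qquad\text{for all }\lambda\in\mathbb R .$$

As in [1], there is a single optimal arm $k^*$. Put $\Delta_k=\mu_{k^*}(\theta^*)-\mu_k(\theta^*)$ and $\Delta_{\min}=\min_{k\ne k^*}\Delta_k$. After $t$ rounds, arm $k$ has $n_k(t)$ pulls and empirical mean $\hat\mu_k(t)$. The regret is
$$\mathrm{Reg}(T)=\sum_{k\neq k^*}\Delta_k\,n_k(T).$$

### 2.2 Connections with Previous Analyses

**Classical UCB [2].** The observation that a sub-optimal arm is selected only while its confidence interval is wide, unless some interval fails, comes from Auer, Cesa-Bianchi and Fischer. Applying it at the last pull of an arm is also standard.

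**Bounded regret for UCB-S [3].** The closest earlier argument, and the shortest we know, is that of Lattimore and Munos. They treat a different algorithm, and prove bounded regret when $C=1$ and $\alpha=4$. Our failure event and Lemma 1(a) are essentially theirs. So are the idea that many samples of the optimal arm exclude the other arms, and the logarithmic dependence on the threshold. Their proof goes on to sum failure probabilities into a tail bound on pull counts, take a union bound over arms, and sum over time again. Lemma 1(b), which is the new step here, replaces these three stages with one line of counting.

**The original analysis of UCB-C [1].** This proof uses five lemmas and imports the classical UCB bound. It estimates selection probabilities conditionally on pull counts, and telescopes a recursion to bound $\Pr(n_k(t)\ge t/K)$. As in [3], the second summation over time is what requires $\alpha>3$.

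**Deviation inequalities [4, 5].** Lemma 2 uses the standard geometric peeling of a random sample size, as in Garivier and Moulines [4]. Appendix B uses the calculation behind [5, Lemma 8.2]. Both are written out in full.

### 2.3 Intuition for the Proof

Suppose a non-competitive arm $k$ is selected at a late time $t$ when all confidence intervals are correct. The most pulled arm $j$ must then be sub-optimal, since otherwise $k$ would be excluded.

Arm $j$ has at least $t/K$ pulls. Ordinary exploration accounts for at most about $t/(2K)$ of them, so about $t/(2K)$ or more were made during confidence failures. Arm $k$ is still being explored, so it has fewer than $t/(2K)$ pulls. Hence *all pulls of $k$ so far* can be charged to failures that have already happened.

## 3 The UCB-C Algorithm

### 3.1 Competitive and Non-Competitive Arms

**Definition 1** (Non-competitive arm [1])**.** *For $\epsilon_k>0$, arm $k$ is $\epsilon_k$-non-competitive if every $\theta\in\Theta$ with $|\mu_{k^*}(\theta)-\mu_{k^*}(\theta^*)|<\epsilon_k$ satisfies $\mu_k(\theta)<\mu_{k^*}(\theta)$.*

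Arms admitting no such $\epsilon_k$ are *competitive*. They form a set $\mathcal C$ of size $C$, which contains $k^*$.

### 3.2 Components of the Algorithm

Define
$$r_k(t)=\sqrt{\frac{2\alpha\sigma^2\log t}{n_k(t)}},\qquad I_k(t)=\hat\mu_k(t)+r_k(t),$$
with $I_k(t)=\infty$ if $n_k(t)=0$. At *time* $t\ge1$, that is, after $t$ rounds, UCB-C performs three steps.

1. It takes a *leader* $j\in\arg\max_k n_k(t)$ and forms $\hat\Theta_t=\{\theta:|\mu_j(\theta)-\hat\mu_j(t)|<r_j(t)\}$.
2. It forms the set $\mathcal C_t$ of arms that are optimal for some $\theta\in\hat\Theta_t$.
3. It *selects* $k_{t+1}\in\arg\max_{k\in\mathcal C_t}I_k(t)$.

We allow any rule for breaking ties, for the first pull, and for the selection when $\hat\Theta_t$ is empty.

## 4 Regret Analysis and Bounds

For a sub-optimal arm $k$, let
$$L_k(t)=\frac{8\alpha\sigma^2\log t}{\Delta_k^2}.$$
For an $\epsilon_k$-non-competitive arm and $\Delta>0$, let
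$$H_k(\Delta)=8K\alpha\sigma^2\max\Big\{\frac2{\Delta^2},\frac1{\epsilon_k^2}\Big\},\qquad t_k(\Delta)=\inf\Big\{\tau\ge2:\frac{\tau}{\log\tau}\ge H_k(\Delta)\Big\}.$$
The quantity $t_k(\Delta)$ is the threshold $t_0$ of [1], with its two conditions rearranged.

Below, $c$ is a constant depending only on $K$ and $\alpha$, given in Lemma 2. It is finite for $\alpha>9/8$ and at most $7$ for $\alpha\ge3$.

**Theorem 1** (Expected pulls of a sub-optimal arm)**.** *For $k\ne k^*$,*
$$\mathbb E[n_k(T)]\le L_k(T)+c .$$

**Theorem 2** (Expected pulls of a non-competitive arm)**.** *If $k$ is $\epsilon_k$-non-competitive, then*
$$\mathbb E[n_k(T)]\le L_k\big(2t_k(\Delta_{\min})\big)+c .$$

The main theorem of [1] is stated in terms of
$$U^{(c)}_k(T)=L_k(T)+\frac{2\alpha}{\alpha-2}+\sum_{t=1}^T2t^{1-\alpha},$$
$$U^{(nc)}(T;s)=Ks+\sum_{t=1}^T2t^{1-\alpha}+K^2\sum_{Ks\le t\le T}6\Big(\frac tK\Big)^{2-\alpha}.$$

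**Theorem 3** (Regret upper bound; Theorem 3 of [1])**.** *For $\alpha>3$ and $T\geq 1$,*
$$\mathbb E[\mathrm{Reg}(T)]\le\sum_{k\in\mathcal C\setminus\{k^*\}}\Delta_kU_k^{(c)}(T)+\sum_{k\notin\mathcal C}\Delta_kU^{(nc)}(T;s_k)=(C-1)\,O(\log T)+O(1).$$
*This holds for each of the following choices of thresholds:*

*(i) $s_k=t_k(\Delta_{\min})$, as required by Lemmas 3 and 5 of [1];*

*(ii) $s_k=t_k(\Delta_k)$, as printed in Theorem 2 of [1].*

**Remark 1** (Smaller exploration parameters)**.** Theorems 1 and 2 give expected regret $(C-1)\,O(\log T)+O(1)$ for every $\alpha>9/8$. In particular, the expected regret is bounded when $C=1$.

## 5 Variants of UCB-C

The upper bounds use only two properties of the confidence set. It contains $\theta^*$ whenever all confidence intervals are correct, and it lies inside the leader's set from Step 1.

Both properties hold if the sets of all sampled arms are intersected. Theorems 1–3 therefore apply unchanged to the UCB-int algorithm of [1], which is the algorithm called UCB-C in the later version [6].

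## 6 Concluding Remarks

The regret bound for UCB-C follows from the expected number of confidence failures and a counting argument on each sample path. We have not revisited the lower bound or the UCB-min variant of [1]. It would be interesting to find a similar count for Thompson sampling, where a sub-optimal arm can be selected even when every interval is correct and narrow.

## References

[1] S. Gupta, G. Joshi and O. Yağan. Exploiting correlation in finite-armed structured bandits. Preprint, 2018. Early version of arXiv:1810.08164.

[2] P. Auer, N. Cesa-Bianchi and P. Fischer. Finite-time analysis of the multiarmed bandit problem. *Machine Learning*, 47:235–256, 2002.

[3] T. Lattimore and R. Munos. Bounded regret for finite-armed structured bandits. In *Advances in Neural Information Processing Systems*, pages 550–558, 2014.

[4] A. Garivier and E. Moulines. On upper-confidence bound policies for non-stationary bandit problems. arXiv:0805.3415, 2008.

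[5] T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

[6] S. Gupta, S. Chaudhari, S. Mukherjee, G. Joshi and O. Yağan. A unified approach to translate classical bandit algorithms to the structured bandit setting. *IEEE Journal on Selected Areas in Information Theory*, 2020.

# SUPPLEMENTARY MATERIAL

## A Proof for the UCB-C Algorithm

Call a time $t\ge1$ *good* if $|\hat\mu_k(t)-\mu_k(\theta^*)|<r_k(t)$ for every arm pulled so far, and *bad* otherwise. Time $1$ is always bad. Let $B_k$ be the number of bad times at which arm $k$ is selected. Then $B=\sum_kB_k$ is the total number of bad times.

**Lemma 1.** *On every sample path, the following hold for all $k\ne k^*$ and $T\ge1$.*

*(a) $n_k(T)\le L_k(T)+1+B_k$.*

*(b) If $k$ is $\epsilon_k$-non-competitive, and $\tau\ge3$ satisfies $\tau/\log\tau\ge H_k(\Delta_{\min})$, then $n_k(T)\le L_k(\tau)+1+B$.*

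*Proof.* If $k$ is not selected at any good time before $T$, then $n_k(T)\le1+B_k$ and both claims hold. Otherwise let $t<T$ be the last good time at which it is selected, so that
$$n_k(T)\le n_k(t)+1+B_k. \tag{1}$$

Since $t$ is good, $\theta^*\in\hat\Theta_t$ and hence $k^*\in\mathcal C_t$. If $n_k(t)\ge1$, it follows that
$$\mu_k(\theta^*)+2r_k(t)>I_k(t)\ge I_{k^*}(t)>\mu_{k^*}(\theta^*).$$
This rearranges to
$$n_k(t)<L_k(t), \tag{2}$$
which also holds if $n_k(t)=0$, because $t\ge2$. Inequalities (1) and (2) prove (a), and they prove (b) when $t\le\tau$.

It remains to prove (b) when $t>\tau$. Let $j$ be the leader at time $t$, so $n_j(t)\ge t/K$. As $x/\log x$ increases on $[3,\infty)$, we have $t/\log t\ge H_k(\Delta_{\min})$. Therefore
$$2r_j(t)\le\epsilon_k\qquad\text{and}\qquad L_i(t)\le\frac t{2K}\quad\text{for all }i\ne k^*.$$

Arm $k$ is optimal for some $\theta\in\hat\Theta_t$. Since $\theta^*\in\hat\Theta_t$ too, $|\mu_j(\theta)-\mu_j(\theta^*)|<2r_j(t)\le\epsilon_k$. Definition 1 then forces $j\ne k^*$. So (a) applies to arm $j$ at horizon $t$, and together with (2) it gives
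$$n_k(t)<\frac t{2K}\le n_j(t)-L_j(t)\le 1+B_j .$$
Thus $j\ne k$, and $n_k(t)\le B_j$ by integrality. By (1), $n_k(T)\le B_j+1+B_k\le1+B$. ∎

**Remark 2.** Lemma 1 already gives the regret scaling. Hoeffding's inequality, with a union bound over $K$ arms and $t$ sample sizes, shows that $\Pr(t\text{ is bad})\le2Kt^{1-\alpha}$. Hence $\mathbb E[B]<\infty$ for $\alpha>2$. The next lemma refines this union bound in order to match the additive constant in $U_k^{(c)}$, which has no factor $K$.

**Lemma 2.** *For any arm selection rule,*
$$1+\mathbb E[B]\le c:=2+2\sum_{t\ge2}\min\{K,t\}\,\lceil\log_4t\rceil\,t^{-8\alpha/9}.$$
*The constant $c$ is finite for $\alpha>9/8$. For $\alpha\ge3$, it is at most $2+\min\{4K/3,\ 5/(\alpha-2)\}$.*

*Proof.* Fix $t\ge2$ and $i\le\min\{K,t\}$. Consider the $i$-th distinct arm to be pulled. Let $N$ be its number of pulls in the first $t$ rounds, and $S$ the sum of its centered rewards in these rounds. Both are zero if there is no such arm yet. Whether a round contributes to $N$ is determined before its reward is drawn. Conditioning round by round therefore gives
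$$\mathbb E\exp\big(\lambda S-\lambda^2\sigma^2N/2\big)\le1\qquad\text{for each }\lambda\in\mathbb R. \tag{3}$$

If $t$ is bad, then for some $i$ we have $1\le N\le t$ and $|S|\ge\sigma\sqrt{2\alpha N\log t}$. Choose an integer $0\le m<\lceil\log_4t\rceil$ with $4^m\le N\le4^{m+1}$. Let $\lambda=\pm\frac23 2^{-m}\sqrt{2\alpha\log t}/\sigma$, with the sign of $S$. Then $x=\frac23 2^{-m}\sqrt N$ lies in $[\frac23,\frac43]$, and
$$\lambda S-\lambda^2\sigma^2N/2\ge(2x-x^2)\,\alpha\log t\ge\tfrac89\,\alpha\log t .$$
For each fixed pair $(i,\lambda)$, this event has probability at most $t^{-8\alpha/9}$, by (3) and Markov's inequality. There are $2\min\{K,t\}\lceil\log_4t\rceil$ pairs. Summing over pairs and times, and counting time $1$, proves $1+\mathbb E[B]\le c$.

To estimate $c$, note that for $\gamma>0$,
$$\sum_{t\ge2}\lceil\log_4t\rceil\,t^{-1-\gamma}=\sum_{m\ge0}\sum_{t>4^m}t^{-1-\gamma}\le\frac1{\gamma(1-4^{-\gamma})}.$$
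Bounding $\min\{K,t\}$ by $K$ and taking $\gamma=8\alpha/9-1$ shows that $c<\infty$ for $\alpha>9/8$. For $\alpha\ge3$ we have $\gamma\ge5/3$ and $4^{-\gamma}<1/10$, so $c\le2+4K/3$.

Alternatively, bound $\min\{K,t\}$ by $t$ and take $\gamma=8\alpha/9-2$. For $\alpha\ge3$ we have $\gamma\ge\frac23(\alpha-2)$ and $4^{-\gamma}<2/5$, so $c\le2+5/(\alpha-2)$. ∎

**Proof of Theorems 1 and 2.** Taking expectations in Lemma 1 gives
$$\mathbb E[n_k(T)]\le L_k(\min\{T,\tau\})+c, \tag{4}$$
where $\tau=\infty$ or $\tau$ is as in Lemma 1(b). The choice $\tau=\infty$ is Theorem 1.

If $s=t_k(\Delta)$ with $\Delta\le\Delta_k$, then $s\ge2$ implies $\log(2s)\le2\log s$, and so
$$\frac{2s}{\log(2s)}\ge\frac s{\log s}\ge H_k(\Delta),\qquad L_k(2s)\le2L_k(s)\le\frac sK. \tag{5}$$
Thus $\tau=2t_k(\Delta_{\min})$ is allowed in (4), which is Theorem 2. ∎

**Proof of Theorem 3(i).** For $\alpha>3$ and $s\ge2$, the two bounds on $c$ give
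$$U^{(c)}_k(T)\ge L_k(T)+4+\frac4{\alpha-2}\ge L_k(T)+c,\qquad U^{(nc)}(T;s)\ge Ks+2\ge\frac{Ks}3+c. \tag{6}$$
By Theorem 1, every sub-optimal arm has $\mathbb E[n_k(T)]\le U_k^{(c)}(T)$. By Theorem 2, (5) and $K\ge2$, every non-competitive arm has $\mathbb E[n_k(T)]\le s_k/K+c\le U^{(nc)}(T;s_k)$. Multiply by $\Delta_k$ and sum. The stated scaling follows because the series in $U^{(c)}_k$ and $U^{(nc)}$ converge for $\alpha>3$. ∎

## B Proof for the Printed Threshold

Here $s_k=t_k(\Delta_k)$. We show that any excess over the non-competitive terms is covered by slack in the term of an arm with the smallest gap.

**Proof of Theorem 3(ii).** If $K=2$, this is (i). If $K\ge3$ and $T\le6$, then $n_k(T)\le Ks_k$ for non-competitive arms, and Theorem 1 with (6) handles the others. So assume $K\ge3$ and $T\ge7$.

Fix an arm $j$ with $\Delta_j=\Delta_{\min}$. Set $s_j=\infty$ if $j$ is competitive, and let $T'=\min\{T,2s_j\}$. We claim that each non-competitive arm $k\ne j$ satisfies
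$$\Delta_k\,\mathbb E[n_k(T)]\le\Delta_k(s_k+c)+\frac{\Delta_jL_j(T')}{2(K-2)}. \tag{7}$$

If $\Delta_k\le2(K-2)\Delta_j$, take $\tau=s_k^{2K}$. Since $s_k\ge2$ and $4^{K-2}\ge K(K-2)^2$ for integers $K\ge3$,
$$\frac\tau{\log\tau}\ge\frac{4^{K-1}}K\cdot\frac{s_k}{\log s_k}\ge4(K-2)^2H_k(\Delta_k)\ge H_k(\Delta_{\min}).$$
So (4) applies, and $L_k(\tau)=2KL_k(s_k)\le s_k$ by (5). This gives (7).

If $\Delta_k>2(K-2)\Delta_j$, take $\tau=2\max\{s_k,s_j\}$, which is allowed in (4) by (5). Then (7) follows from
$$L_k(\min\{T,\tau\})\le L_k(2s_k)+L_k(T')\le s_k+(\Delta_j/\Delta_k)^2L_j(T').$$

By (6), $s_k+c\le U^{(nc)}(T;s_k)$. At most $K-2$ arms occur in (7), so their total excess is at most $\frac12\Delta_jL_j(T')$. Competitive arms other than $j$ are handled as in (i). It thus suffices to bound $\mathbb E[n_j(T)]+\frac12L_j(T')$ by the $U$-term of arm $j$.

If $j$ is non-competitive, (4) and (5) bound this quantity by $\frac{3s_j}{2K}+c$. By (6), this is at most $U^{(nc)}(T;s_j)$.

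If $j$ is competitive, then $T'=T$. Put $x=\alpha\log T>5.8$. When $j$ is selected at a good time $t<T$ with $n_j(t)=n\ge1$, its index exceeds $\mu_{k^*}(\theta^*)$. The mean of its first $n$ rewards then exceeds $\mu_j(\theta^*)+\Delta_j-\sigma\sqrt{2x/n}$. Each $n$ arises at most once, and all other pulls of $j$ number at most $1+B$. The sub-Gaussian tail bound and comparison of a non-increasing sum with its integral give
$$\begin{aligned}
\mathbb E[n_j(T)]-c&\le\sum_{n\ge1}\exp\Big(-\Big(\Delta_j\sqrt{\tfrac{n}{2\sigma^2}}-\sqrt x\Big)_+^2\Big)\le\frac{2\sigma^2}{\Delta_j^2}\int_0^\infty2y\,e^{-(y-\sqrt x)_+^2}\,dy\\
&=\frac{2\sigma^2}{\Delta_j^2}\big(x+\sqrt{\pi x}+1\big)\le\frac{4\sigma^2x}{\Delta_j^2}=\tfrac12L_j(T).
\end{aligned}$$
Hence $\mathbb E[n_j(T)]+\frac12L_j(T)\le L_j(T)+c\le U_j^{(c)}(T)$. ∎

## C The Per-Arm Bound Needs the Smallest Gap

This appendix is not used above. It shows that the bound $\mathbb E[n_k(T)]\le U^{(nc)}(T;t_k(\Delta_k))$, printed as Theorem 2 of [1], can fail.

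Fix $\alpha>3$, $\sigma=1$, a large horizon $T$, and $\delta=T^{-2}$. Take three arms with deterministic rewards, and three parameters with mean vectors
$$(0,\delta,-1),\qquad(0,-\delta,-1),\qquad(0,-1,1).$$
The first parameter is $\theta^*$. For the choices that [1] leaves open, break ties toward the lowest label and let the first two pulls be arms 1 and 2. Arm 3 is $1$-non-competitive and $\Delta_3\ge1$. Its printed bound is therefore at most a constant depending only on $\alpha$.

For $2\le t<T$, every radius exceeds $2\delta$. The first two parameters thus lie in $\hat\Theta_t$, and arms 1 and 2 lie in $\mathcal C_t$. Radii for different pull counts differ by at least $T^{-3/2}>\delta$. So arm 1 has a larger index than arm 2 if $n_1<n_2$, and a smaller one otherwise. Arm 3 can be selected only if $n_3<n_1$. By induction,
$$n_3\le n_1\le n_2\le n_1+1,$$
and arm 2 is selected only when $n_1=n_2$. At such times arm 1 is the leader, so $\hat\Theta_t=\Theta$ and $3\in\mathcal C_t$.

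Since $n_2(T)\ge T/3$, arm 2 is selected at some time $t\in[T/3-1,\,T)$. At that time $n_2(t)\ge t/3$, so for large $T$,
$$-1+r_3(t)=I_3(t)\le I_2(t)\le\delta+\sqrt{6\alpha\log t/t}\le1 .$$
Hence $n_3(T)\ge\frac\alpha2\log(T/3-1)$, which exceeds the printed bound for large $T$. This is of order $\log(1/\Delta_{\min})$, matching the dependence on $\Delta_{\min}$ in our Theorem 2.
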